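\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Scaling positive random arrays:\\ concentration up to order four and its failure from order eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Landa showed that if a random $N\times N$ matrix has entries in a fixed interval $[a,b]\subset(0,\infty)$, independent within each row and each column, then its doubly-stochastic scaling factors are within relative error $\mathcal{O}(\sqrt{\log N/N})$ of those of its mean with high probability. We ask how far this extends to arrays of order $d$ and side $N$ that are scaled so that every line sums to $1$. We prove that it holds for all $a,b$ when $d\le4$, and for every $d$ when $b/a$ is close enough to $1$. Our main result is that it is false for every $d\ge8$ once $b/a$ exceeds an absolute constant. For infinitely many $N$ we construct an array, with entries between two absolute positive constants, whose scaled version has entries of order $1$ rather than $1/N$. Under independent noise the maximal relative error of its scaling factors stays bounded away from zero. Moreover, no estimator makes this error vanish uniformly over such models. The orders $5$, $6$ and $7$ remain open.
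\end{abstract}

\section{Introduction}
Let $A$ be a positive array of order $d\ge2$ and side $N$, that is, a positive function on $[N]^d$. A \emph{line} is a set of $N$ cells obtained by fixing all indices but one. The lines of a matrix are its rows and columns, so doubly-stochastic scaling has the following analogue, also called \emph{tensor balancing}~\cite{SNT}.

\begin{defn}[Array scaling]
A tuple $X=(X_1,\ldots,X_d)$ of positive arrays, where $X_i$ does not depend on the $i$th index, \emph{scales} $A$ if every line of the entrywise product $P=AX_1\cdots X_d$ sums to $1$. We call $X$ \emph{scaling factors} of $A$, and $P$ the \emph{scaled version} of $A$.
\end{defn}

The next statement is classical. It follows by minimizing the strictly convex function $\sum P\log(P/A)$ over the nonnegative arrays with unit line sums.

\begin{thm}[Existence and uniqueness~\cite{Csiszar,DR}]
Every positive array has scaling factors, and its scaled version is unique.
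\end{thm}

Fitting a multiway table to overlapping margins goes back to Deming and Stephan~\cite{DS}. The table is usually a noisy observation $\widetilde A$ of $A=\mathbb{E}[\widetilde A]$, and one would like the scaling factors of the two to be close. For matrices this was proved by Landa~\cite{Landa}, assuming that the entries lie in $[a,b]$ and are independent within each line. His proof has three parts: an a priori bound on the scaling factors of $A$, Hoeffding's inequality on each line, and the stability of approximate scalings. Neither the hypothesis nor this plan seems to depend on having only two indices.

Related results also suggest that the order should not matter. Duan, Lyu and Powell~\cite{DLP} extended the matrix theorem to independent nonnegative sub-exponential entries. When only one-dimensional margins are prescribed, dimension-free bounds and stability hold in every order~\cite{CL,DMG}. The closest work on overlapping margins is by Gladkov, Kolesnikov and Zimin~\cite[Theorem 2.27]{GKZ}. They study the linear program that is the zero-temperature limit of our problem for $d=3$, and find a dual solution bounded by a constant times the largest cost. Degenerate behavior is known when the prescribed line sums are arbitrary~\cite{DLO}, but here they all equal $1$ and the constant array is feasible.

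We show that the order does matter. In Section~\ref{sec:positive} we extend the doubly-stochastic case of Landa's theorem to $d\le4$, and to every $d$ when $b/a$ is near $1$ (Theorem~\ref{thm:conc}). In Section~\ref{sec:example} we state our main result: for $d\ge8$, a large fixed ratio $b/a$, and infinitely many $N$, the a priori upper bound on $P$ fails by a factor of order $N$, which is the largest possible (Theorem~\ref{thm:example}). In Section~\ref{sec:lower} we deduce that in this setting the scaling factors of a random array with fully independent entries need not converge (Theorem~\ref{thm:fail}), and that no other estimator repairs this (Theorem~\ref{thm:minimax}). The proofs are in Section~\ref{sec:proofs}.

\section{Main results}
As in~\cite{Landa}, we compare two tuples by their maximal relative error
\[
\mathcal{E}(\widetilde X,X)=\max_{i\in[d]}\ \max_{z\in[N]^d}\frac{|\widetilde X_i(z)-X_i(z)|}{X_i(z)}.
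\]
Scaling factors are not unique. Our upper bound holds for a suitable choice of them, and our lower bounds hold for all choices.

\subsection{Concentration of scaling factors in low order}\label{sec:positive}

\begin{lem}[Boundedness of the scaled array]\label{lem:bounded}
For every $d\ge2$ there is $\eta_d>0$ with the following property. Let $A$ have entries in $[a,b]\subset(0,\infty)$, and suppose that
\begin{equation}\label{eq:hyp}
d\le4\qquad\text{or}\qquad b/a\le1+\eta_d.
\end{equation}
Then $C^{-1}\le NP\le C$ entrywise, where $C$ depends only on $d$ and $b/a$.
\end{lem}

For matrices this is immediate from the scaling equations. For $d=4$ the proof, in Section~\ref{sec:pfbounded}, rests on an entropy inequality between complementary two-dimensional slices.

\begin{thm}[Concentration of scaling factors]\label{thm:conc}
Let $\widetilde A$ be a random array with entries in $[a,b]\subset(0,\infty)$ that are independent within each line, and let $X$ scale $A=\mathbb{E}[\widetilde A]$. If~\eqref{eq:hyp} holds, then $\widetilde A$ has scaling factors $\widetilde X$ such that
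\[
\Pr\{\mathcal{E}(\widetilde X,X)>C\delta\}\le2dN^{d-1}e^{-2N\delta^2}\qquad\text{for all }0<\delta\le1/C,
\]
where $C$ depends only on $d$ and $b/a$.
\end{thm}

Taking $\delta=\sqrt{d\log N/N}$ gives the rate of~\cite{Landa}. Condition~\eqref{eq:hyp} enters the proof only through Lemma~\ref{lem:bounded}.

\subsection{A bounded array whose scaled version has entries of order one}\label{sec:example}

\begin{thm}[Failure of boundedness]\label{thm:example}
There are absolute constants $\kappa>1$ and $c\in(0,1)$ and an infinite set $\mathcal{N}$ of integers with the following property. For all $d\ge8$ and $N\in\mathcal{N}$ there is an array $A:[N]^d\to[1,\kappa]$ whose scaled version $P$ satisfies:
\begin{enumerate}
\item[(a)] there are $N$ pairwise disjoint lines, each containing a cell $z$ with $P(z)\ge c$;
\item[(b)] $\min_zP(z)\le\exp(-c(\log N)^{5/4})$.
\end{enumerate}
\end{thm}

Since $P\le1$, the size of the entries in (a) is optimal up to the constant. By (b), there is not even a polynomial lower bound on $P$.

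The idea of the proof is as follows. We split eight indices into two groups of four, and choose sparse sets $B_1,B_2,\ldots$ of values for the two groups alternately. The scaling factors multiply the slices indexed by $B_t$ by a penalty $e^{-m_t}$, which confines almost all of their mass to a thin band. Inside such a slice we can then afford a function in the span of the logarithmic scaling factors that is small on the band and below $m_t$ everywhere else, except on a subset of $B_{t+1}$ where it exceeds $\frac73m_t$. This peak pays for the larger penalty $m_{t+1}=\frac43m_t$. To place the peak precisely while keeping it wide enough to carry mass, we certify the value of a sum by inner products. This device comes from Behrend's construction~\cite{Behrend} and its use in multiparty protocols by Chandra, Furst and Lipton~\cite{CFL}. It lets $\log N$ grow by a factor of only $5/4$ per step, so the penalties outgrow all error terms. Sections~\ref{sec:support} and~\ref{sec:pfexample} give the details.

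\subsection{Lower bounds for random arrays}\label{sec:lower}
In the next two results, $\kappa$, $c$ and $\mathcal{N}$ are as in Theorem~\ref{thm:example}.

\begin{thm}[Failure of concentration]\label{thm:fail}
Let $d\ge8$, $N\in\mathcal{N}$ and $0<\sigma\le1/2$. Let $A$ be the array of Theorem~\ref{thm:example} and put $\widetilde A(z)=A(z)(1+\sigma\xi_z)$, where the $\xi_z$ are independent Rademacher variables. With probability at least $1-2^{-N}$,
\[
\mathcal{E}(\widetilde X,X)\ge\frac{c\sigma}{3d}
\]
for all scaling factors $\widetilde X$ of $\widetilde A$ and $X$ of $A=\mathbb{E}[\widetilde A]$.
\end{thm}

Thus the error is at least a constant multiple of the noise in a single entry, however large $N$ is. This is not a defect of the particular estimator $\widetilde X$.

\begin{thm}[No uniformly consistent estimator]\label{thm:minimax}
Let $d\ge8$ and $N\in\mathcal{N}$, and let $\widehat X$ be any map from arrays to $d$-tuples of arrays. There is a random array $\widetilde A$ with independent entries in $\{1,4\kappa\}$ such that, with probability at least $1/3$,
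\[
\mathcal{E}(\widehat X(\widetilde A),X)\ge\frac{c}{4d}
\]
for all scaling factors $X$ of $\mathbb{E}[\widetilde A]$.
\end{thm}

For each $d\ge8$, therefore, the size of the fixed ratio $b/a$ decides whether the scaling factors can be estimated uniformly, whereas for $d\le4$ it affects only the constant in Theorem~\ref{thm:conc}. We do not know which behavior occurs for $d=5,6,7$. Our $\kappa$ and $1/c$ are very large and have not been optimized, and the arrays are far too big to simulate.

\section{Proofs}\label{sec:proofs}
Let $E_i$ denote averaging over the $i$th index. Put $\Delta_S=\prod_{i\in S}(I-E_i)$ and $\Delta=\Delta_{[d]}$. These are commuting orthogonal projections, and
\begin{equation}\label{eq:tel}
I-\Delta_S=\sum_{i\in S}E_i\Delta_{S\cap[i-1]}.
\end{equation}
Let $V$ be the space of sums $F_1+\cdots+F_d$ with $F_i$ independent of the $i$th index; the order will be clear from the context. Then $V=\ker\Delta$, and an array has zero line sums exactly when it is orthogonal to $V$. Call $Q$ \emph{balanced} if $E_iQ=1$ for all $i$. A positive array $P$ is the scaled version of $A$ exactly when $NP$ is balanced and $\log(P/A)\in V$.

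A \emph{slice} is obtained by fixing the indices in a set $S$. On a slice, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform probability measure. The norm $\|\cdot\|_1$ is the unnormalized sum of absolute values.

We can always raise the order. Identify $[N]$ with $\mathbb{Z}_N$ and set
\begin{equation}\label{eq:lift}
A^{\uparrow}(z_1,\ldots,z_{d+1})=A(z_1,\ldots,z_{d-1},z_d+z_{d+1}).
\end{equation}
This operation preserves unit line sums and maps $V$ into $V$, so the scaled version of $A^\uparrow$ is $P^\uparrow$.

\subsection{A lemma supporting the proofs of Lemma~\ref{lem:bounded} and Theorem~\ref{thm:conc}}
The following holds in every order. For matrices, compare~\cite[Lemma 9]{Landa} and~\cite[Theorem 2.5]{DLP}; the latter also uses a fixed point argument.

\begin{lem}[Stability under approximate scaling]\label{lem:stable}
For all $d\ge2$ and $\lambda\ge1$ there is $C$ with the following property. Suppose that $\lambda^{-1}\le W\le\lambda$ and $\varepsilon=\max_i\|E_iW-1\|_\infty\le1/C$. Then there are arrays $Y_i$, independent of the $i$th index, such that $\|Y_i\|_\infty\le C\varepsilon$ and $We^{Y_1+\cdots+Y_d}$ is balanced.
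\end{lem}

\begin{proof}
We first show that if $(2\lambda)^{-1}\le W'\le2\lambda$, $F\in V$, and $|E_i(W'F)|\le\varepsilon$ for all $i$, then
\begin{equation}\label{eq:linear}
\|F\|_\infty\le C'\varepsilon,\qquad C'=C'(d,\lambda).
\end{equation}
Let $M_k$ be the largest value of $\|F\|$ on a slice with at most $k$ fixed indices, and let $M_{-1}=0$. Take a slice with $|S|=k$, and let $f$ be the restriction of $\Delta_SF$ to it. Expanding $\Delta_S$ and using Jensen's inequality gives $\|F-f\|\le2^kM_{k-1}$. Since $\Delta_{S^c}f=0$, identity~\eqref{eq:tel} gives $f=\sum_{i\notin S}f_i$ with $E_if_i=f_i$ and $\|f_i\|\le\|f\|$. Hence $|\langle W'F,f\rangle|\le d\varepsilon\|f\|$, and
\[
\frac{\|f\|^2}{2\lambda}\le\langle W'f,f\rangle\le\big(d\varepsilon+2\lambda\,2^kM_{k-1}\big)\|f\|.
\]
Thus $M_k\le2\lambda d\varepsilon+2^k(1+4\lambda^2)M_{k-1}$. As $M_d=\|F\|_\infty$, this proves~\eqref{eq:linear}.

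For $Y\in V$ with $\|Y\|_\infty\le1$, put $W'=W(e^Y-1)/Y$, with $W'=W$ where $Y=0$. Then $(2\lambda)^{-1}\le W'\le2\lambda$. By positive definiteness there is a unique $F\in V$ for which $W'F-(1-W)$ is orthogonal to $V$, and it is continuous in $Y$. It satisfies $E_i(W'F)=1-E_iW$, so $\|F\|_\infty\le C'\varepsilon\le1$. By Brouwer's theorem the map $Y\mapsto F$ has a fixed point. For this point $We^Y$ is balanced, and~\eqref{eq:tel} splits $Y$ into terms $Y_i$ with $\|Y_i\|_\infty\le2^dC'\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bounded}}\label{sec:pfbounded}
If $b/a$ is close to $1$, apply Lemma~\ref{lem:stable} to $W=A/a$ with $\lambda=2$. By~\eqref{eq:lift}, it remains to treat $d=4$. As in the treatment of dual solutions in~\cite{GKZ}, we work with partial averages.

Put $Q=NP$ and $K=8\log(b/a)$, so that $|\Delta\log Q|=|\Delta\log A|\le K$. For $S\subsetneq[4]$, let $\phi_S$ be the average of $-\log Q$ over the indices outside $S$. By Jensen's inequality, $\phi_S\ge0$. On a slice with fixed set $S$ we have $\Delta_{S^c}(Q-1)=Q-1$, and hence
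\begin{equation}\label{eq:slice}
\langle Q-1,\Delta_S\log Q\rangle=\langle Q-1,\Delta\log Q\rangle\le2K.
\end{equation}
Also $\langle Q-1,\log Q\rangle=\langle Q,\log Q\rangle+\phi_S$, and $\langle Q,\log Q\rangle\ge0$.

For $S=\emptyset$, inequality~\eqref{eq:slice} gives $\phi_\emptyset\le2K$. For $S=\{1\}$ we have $\Delta_S\log Q=\log Q+\phi_{234}$ and $\langle Q-1,\phi_{234}\rangle\ge-\phi_\emptyset$. So $\phi_1\le4K$, and likewise for the other single indices. For $S=\{1,2\}$ we have $\Delta_S\log Q=\log Q+\phi_{234}+\phi_{134}-\phi_{34}$, which gives
\[
\phi_{12}\le2K+\phi_1+\phi_2+\langle Q,\phi_{34}-\log Q\rangle\le10K+\log\langle1,e^{\phi_{34}}\rangle,
\]
again by Jensen's inequality. Let $M$ be the maximum of the six functions $\phi_S$ with $|S|=2$. We may assume that $M>0$ and that $\phi_{12}$ attains it. Convexity gives $e^{\phi_{34}}\le1+\phi_{34}e^M/M$, and $\phi_{34}$ has mean $\phi_\emptyset$. Therefore
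\[
e^M\le e^{10K}\big(1+2Ke^M/M\big)\le e^{10K}(1+2K)e^M/M,
\]
so $M\le e^{10K}(1+2K)$.

Expanding $\Delta\log Q$ now shows that $|\log Q+\sum_{|S|=3}\phi_S|\le C$, with $C$ depending only on $K$. In particular $Q\le e^{C-\phi_S}$ whenever $|S|=3$. Averaging over the index outside $S$ gives $\phi_S\le C$. Thus $|\log Q|\le5C$.\qed

\subsection{Proof of Theorem~\ref{thm:conc}}
We follow the plan of~\cite{Landa}. By Lemma~\ref{lem:bounded}, the array $W=N\widetilde AX_1\cdots X_d=(\widetilde A/A)NP$ has entries in $[\lambda^{-1},\lambda]$ for some $\lambda=\lambda(d,b/a)$. Its expectation is balanced. By Hoeffding's inequality on each of the $dN^{d-1}$ lines, $\varepsilon=\max_i\|E_iW-1\|_\infty$ exceeds $\lambda\delta$ with probability at most $2dN^{d-1}e^{-2N\delta^2}$. Take $\widetilde X_i=X_ie^{Y_i}$ whenever Lemma~\ref{lem:stable} applies to $W$, and any scaling factors otherwise.\qed

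\subsection{Lemmas supporting the proof of Theorem~\ref{thm:example}}\label{sec:support}
Fix $h=505$ and a sufficiently large absolute constant $k_0=k_1\in\mathbb{N}$. Define
\[
k_{t+1}=\lceil5k_t/4\rceil\quad(t\ge1),\qquad q_t=2^{k_t},\qquad p_t=q_{t+1}/q_t,\qquad\mu_t=(7/q_t)^h.
\]
For $t\ge1$ we have $p_t\ge q_{t+1}^{1/5}\ge q_t^{1/4}$ and $\log q_t=\mathcal{O}((5/4)^t)$.

Fix $T\ge2$, and let $G=\mathbb{Z}_{q_T}^h$ and $N=|G|$. For $x\in G^4$ put $u(x)=x_1+x_2+x_3+x_4$. Let $J=\{-3,\ldots,3\}^h$. For $q\in\{q_1,\ldots,q_T\}$, a \emph{band modulo $q$} is a set
\[
\{x\in G^4:\ u(x)\in v+J\pmod q\},\qquad v\in\mathbb{Z}^h.
\]
It has density $(7/q)^h$ on every line. For $0\le t\le T$, let $B_t$ be the band modulo $q_t$ with center $v_t=(q_t/2,0,\ldots,0)$. If $q_s<q_t$, then $u(x)\in J\pmod{q_s}$ on $B_t$, so $B_s$ and $B_t$ are disjoint.

The first lemma moves mass into a band without changing line sums. It is important that the exponent of $q$ does not depend on $h$.

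\begin{lem}[Moving mass into a band]\label{lem:move}
Let $U$ be a band modulo $q$ and let $\beta=(q/7)^h\one_U$. There is a linear operator $R$ on functions on $G^4$ such that $Rf$ is supported in $U$, has the same line sums as $f$, and satisfies
\[
|Rf|\le17\cdot7^hq^4\|f\|_\infty\,\beta.
\]
Moreover, $\|F\|_\infty\le17q^4\max_U|F|$ for every $F\in V$.
\end{lem}

\begin{proof}
For $n\in\mathbb{Z}_{\ge0}^4$ write $|n|=\sum_in_i$, and consider the identity of formal power series
\[
\Theta(\zeta):=1-\prod_{i=1}^4(1-\zeta_i)\sum_{|n|<q}\zeta^n=\prod_{i=1}^4(1-\zeta_i)\sum_{|n|\ge q}\zeta^n.
\]
The coefficients of $\Theta$ are supported on $q\le|n|\le q+3$ and have $\ell^1$ norm at most $17q^4$. Since $\Theta=1$ whenever some $\zeta_i=1$, they have the same line sums as the unit mass at $0$.

Let $v$ be the center of $U$. Given $x$, take $g\in\{0,\ldots,q-1\}^h$ with $g\equiv v-u(x)\pmod q$. Let $R\one_{\{x\}}$ be the push-forward of the coefficients of $\Theta$ under
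\[
n\mapsto\big(x_i+\lfloor n_ig/q\rfloor\big)_{i=1}^4,
\]
with floors taken coordinatewise. This map acts on each index separately, so $R\one_{\{x\}}$ has the same line sums as $\one_{\{x\}}$. If $q\le|n|\le q+3$, then $\sum_i\lfloor n_ig/q\rfloor\in g+J$, so the support lies in $U$.

Extend $R$ linearly. On functions supported in one of the $q^h$ level sets of $u$ modulo $q$, it is convolution with a kernel of $\ell^1$ norm at most $17q^4$. This gives the first bound. The second follows from $F(x)=\sum_{x'}F(x')(R\one_{\{x\}})(x')$.
\end{proof}

\begin{lem}[Certifying a sum by pairs]\label{lem:classes}
For $2\le t\le T$, the band $B_t$ has a partition into at most $p_{t-1}^h$ classes, defined modulo $q_t$, such that each class $\Sigma$ has the following properties.
\begin{enumerate}
\item[(i)] Modulo $q_t$, both $u(x)$ and the first $20$ coordinates of each $x_i$ are constant on $\Sigma$.
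\item[(ii)] $\one_\Sigma=\prod_{k<l}C_{kl}$, where $C_{kl}\in\{0,1\}$ depends only on $(x_k,x_l)$. If $C_{kl}=1$, then the first $20$ coordinates of $x_k$ and $x_l$ have the values in (i).
\end{enumerate}
\end{lem}

\begin{proof}
Write $q=q_t$, and represent $x_i$ modulo $q$ by $\bar x_i\in\{0,\ldots,q-1\}^h$. For $x\in B_t$, record the integer vector $r=\sum_i\bar x_i$, the Gram matrix of $\bar x_1-r,\bar x_2,\bar x_3,\bar x_4$, and the first $20$ coordinates of each $\bar x_i$. The classes are the sets of points with a common record. Their number is at most
\[
28^h(19hq^2)^{10}q^{80}\le q^{101}\le p_{t-1}^h,
\]
since $k_1$ is large. Property (i) is clear.

Given a class, let $C_{kl}$ indicate that the recorded coordinates and Gram entries involving only $k$ and $l$ are correct, where the Gram entries are computed with the recorded $r$. The entries of the recorded Gram matrix sum to zero. So if all six indicators equal $1$ at a point $x\in G^4$, then $\sum_i\bar x_i-r$ has Euclidean norm zero. Hence $x$ lies in $B_t$ and has the given record.
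\end{proof}

\begin{lem}[A peak in $V$]\label{lem:peak}
Let $1\le t<T$ and let $\Sigma$ be a class of $B_{t+1}$. There is $F_\Sigma\in V$ on $G^4$, defined modulo $q_{t+1}$, such that
\[
F_\Sigma=\tfrac{12}5\ \text{ on }\Sigma,\qquad F_\Sigma\le1\ \text{ off }\Sigma,\qquad|F_\Sigma|\le288/q_{t-1}\ \text{ on }B_{t-1}.
\]
\end{lem}

\begin{proof}
Fix $x^*\in\Sigma$. Let $s_i\in\mathbb{R}/\mathbb{Z}$ be the first coordinate of $x_i-x_i^*$ divided by $q_{t-1}$. Put $\theta(s)=\max\{0,1-8\operatorname{dist}(s,\mathbb{Z})\}$ and
\[
\alpha_i=\theta(s_i),\qquad\alpha_i'=\theta\Big(\tfrac12-\sum_{j\ne i}s_j\Big),\qquad\gamma_{ij}=\tfrac12(\alpha_i-\alpha_i'+\alpha_j-\alpha_j').
\]
Writing $\{k,l\}$ for the complement of $\{i,j\}$, define
\[
F_\Sigma=\sum_{i<j}\big(\tfrac75C_{kl}-\alpha_k\alpha_l\big)\gamma_{ij}.
\]
The bracket depends on neither $x_i$ nor $x_j$, and each of the four terms of $\gamma_{ij}$ omits one of these two indices. So $F_\Sigma\in V$. On $B_{t-1}$ the sum $\sum_is_i$ is within $6/q_{t-1}$ of $1/2$, so $|\alpha_i-\alpha_i'|\le48/q_{t-1}$. Since $C_{kl}=1$ forces $s_k=s_l=0$, every bracket lies in $[-1,2/5]$. This gives the third assertion.

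For the other two, we first note that
\begin{equation}\label{eq:term}
-\alpha_k\alpha_l\gamma_{ij}\le\alpha_k\alpha_l(1-\alpha_i)(1-\alpha_j).
\end{equation}
Indeed, suppose that $\alpha_k\alpha_l>0$. If $\alpha_i>0$, then $s_i+s_k+s_l$ is within $3/8$ of $0$, so $\alpha_j'=0$. If $\alpha_i=0$, we use $\alpha_j'\le1$. In both cases $\alpha_j-\alpha_j'\ge-(1-\alpha_i)(1-\alpha_j)$, and the same holds with $i$ and $j$ exchanged. The right-hand sides of~\eqref{eq:term} sum to at most $1$, because their sum is the probability that exactly two of four independent events with probabilities $\alpha_i$ occur.

We now distinguish cases by the number of nonzero $s_i$.

\emph{None.} All $\alpha_i$ and $\gamma_{ij}$ equal $1$, so $F_\Sigma=\frac75\sum C_{kl}-6$. This is $12/5$ on $\Sigma$ and at most $1$ elsewhere. Every point of $\Sigma$ falls under this case.

\emph{One, say $s_1$.} Here $\alpha_1'=0$ and $\alpha_1\alpha_j'=0$ for $j\ne1$. The three terms with $1\in\{i,j\}$ are each at most $(1+\alpha_1)/5$. The other three each equal $-\alpha_1$. So $F_\Sigma\le3/5$.

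\emph{Two, say $s_1$ and $s_2$.} Only $C_{34}$ can be nonzero. If $C_{34}\gamma_{12}\le0$, then $F_\Sigma\le1$ by~\eqref{eq:term}. Otherwise the term with $\{i,j\}=\{1,2\}$ is at most $2/5$. The other terms are nonpositive by~\eqref{eq:term}, since $\alpha_3=\alpha_4=1$.

\emph{Three or four.} All $C_{kl}$ vanish, and $F_\Sigma\le1$ by~\eqref{eq:term}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}\label{sec:pfexample}
By~\eqref{eq:lift} it suffices to treat $d=8$. We construct $\Phi\in V$ and a positive balanced array $Q$ on $G^8$ such that $\log Q-\Phi$ is bounded independently of $T$. The required array is a constant multiple of $Qe^{-\Phi}$.

\subsubsection{Heavy and light cells}
Take two disjoint copies of $G^4$, called the even and the odd side. A cell consists of one point from each side, and we list its two points in either order. From now on $B_t$ lies on the side with the parity of $t$. A point has \emph{level} $t$ if it lies in $B_t$ with $1\le t\le T$, and level $0$ otherwise. In particular, the points of $B_0$ have level $0$.

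For $t\ge2$, give the classes of $B_t$ distinct labels $\ell\in\{0,\ldots,p_{t-1}-1\}^h$. The labels and the functions $F_\Sigma$ are chosen once for each $t$, independently of $T$. For $y\in B_t$ with label $\ell$, define on the opposite side
\[
U(y)=\{x:\ u(x)\in v_{t-1}+q_{t-1}\ell+J\pmod{q_t}\}.
\]
For $y\in B_1$ put $U(y)=B_0$. Since $q_0=q_1$, in all cases $U(y)$ is a band modulo $q_t$, is contained in $B_{t-1}$, and depends only on $y$ modulo $q_t$.

Let $Z_0$ be the set of cells whose two points have level $0$, and put
\[
Z_t=\{(x,y):\ y\in B_t,\ x\in U(y)\},\qquad1\le t\le T.
\]
Cells in $Z=Z_0\cup\cdots\cup Z_T$ are \emph{heavy}, and all others are \emph{light}.

For $y\in B_t$ with $1\le t<T$, let $\Sigma(y)=\{x\in B_{t+1}:y\in U(x)\}$. There is exactly one $\ell\in\{0,\ldots,p_t-1\}^h$ with $u(y)\in v_t+q_t\ell+J\pmod{q_{t+1}}$. Thus $\Sigma(y)$ is the class with this label, or is empty if the label is unused. As one index of $y$ runs over a coset of $q_tG$, all values of $\ell$ occur equally often. Hence
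\begin{equation}\label{eq:coset}
\text{the average of }\one_{\Sigma(y)}\text{ over such a coset is }(\mu_{t+1}/\mu_t)\one_{B_{t+1}}.
\end{equation}

\subsubsection{Defining $\Phi$}
Let $m$ be a large absolute constant, chosen after $k_1$, and put
\[
m_t=m(4/3)^t,\qquad\Gamma_t=\tfrac5{12}(m_t+m_{t+1}-\log\mu_{t+1}),\qquad\tau_t=e^{-m_t/50}.
\]
Since $\frac5{12}\cdot\frac73=\frac{35}{36}$ and $-\log\mu_{t+1}=\mathcal{O}((5/4)^t)$, we may assume that $0<\Gamma_t\le\frac{49}{50}m_t$ for all $t\ge1$. With $F_\emptyset=0$, define
\[
\Phi=-\sum_{t=1}^Tm_t\one_{B_t}(y)+\sum_{t=1}^{T-1}\Gamma_t\one_{B_t}(y)F_{\Sigma(y)}(x).
\]
In each term, $y$ is the point of the cell on the side of $B_t$ and $x$ is the other point. For fixed $y$, each term lies in $V$ as a function of $x$. Hence $\Phi\in V$.

On $Z_0$ we have $\Phi=0$. On $Z_1$ we have $\Phi=-m_1+\mathcal{O}(m_1/q_0)$ by Lemma~\ref{lem:peak}. On $Z_t$ with $t\ge2$, the same lemma gives
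\[
\Phi=-m_{t-1}-m_t+\tfrac{12}5\Gamma_{t-1}+\mathcal{O}(m_t/q_{t-1})=-\log\mu_t+\mathcal{O}(m_t/q_{t-1}).
\]
The sequence $m_t/q_{t-1}$ is bounded. So there is $C$, independent of $t$ and $T$, with
\begin{equation}\label{eq:Phiheavy}
|\Phi+\log\mu_t|\le C\quad\text{on }Z_t,\qquad0\le t\le T.
\end{equation}
If $(x,y)$ is light and $y$ has level $t\ge1$, then $t=T$ or $x\notin\Sigma(y)$. The terms with index $t$ therefore contribute at most $\Gamma_t-m_t\le-m_t/50$. This applies to both points of the cell, so
\begin{equation}\label{eq:Philight}
e^\Phi\le\tau_t\quad\text{on every light cell that has a point of level }t\ge1.
\end{equation}

\subsubsection{A balanced array supported on the heavy cells}
Put $w_t=(\mu_t-\mu_{t+1}+\cdots\pm\mu_T)/\mu_t\in[\frac12,1]$ for $1\le t\le T$, and $w_{T+1}=0$. Then
\begin{equation}\label{eq:w}
w_t+w_{t+1}\mu_{t+1}/\mu_t=1.
\end{equation}
Let $\nu\in[\frac12,1]$ be the density of level $0$ on the odd side. Define $\bar H=w_t/\mu_{t-1}$ on $B_{t-1}\times B_t$ for $1\le t\le T$, define $\bar H=(1-w_1\one_{B_0})/\nu$ on $Z_0$, and set $\bar H=0$ elsewhere.

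The array $\bar H$ depends on a cell $(x,y)$ only through $u(x)$ and $u(y)$. Its average on a line is therefore its average with one point fixed and the other uniform. This equals $1$ at points of positive level by~\eqref{eq:w}, and at even points of level $0$ because $\mu_0=\mu_1$. So $\bar H$ has mean $1$. The odd points of level $0$ all have the same average, which must then be $1$ as well. Thus $\bar H$ is balanced.

We next move the mass of $B_{t+1}\times B_t$ onto $Z_{t+1}$. Fix $1\le t<T$ and $y\in B_t$, and consider the following functions of $x$:
\[
\psi_y=\frac{w_{t+1}}{\mu_{t+1}}\one_{\Sigma(y)},\qquad\bar\psi=\frac{w_{t+1}}{\mu_t}\one_{B_{t+1}}.
\]
Let $R$ and $\beta=\one_{U(y)}/\mu_t$ be given by Lemma~\ref{lem:move} for the band $U(y)$. Define a linear operator on functions on $G^4$ by
\[
S_yf=\beta\sum_{i=1}^4E_if+R(I-\Delta)\Big(f-\beta\sum_{i=1}^4E_if\Big).
\]
The function $S_yf$ is supported in $U(y)$ and has the same line sums as $f$. We claim that
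\begin{equation}\label{eq:S}
|S_y\psi_{y'}|\le\beta/8\qquad\text{for all }y'\in B_t.
\end{equation}
Write $\psi=\psi_{y'}$. By Lemma~\ref{lem:classes}(i), a class of $B_{t+1}$ has density at most $q_{t+1}^{-h}$ on each line, so $0\le E_i\psi\le7^{-h}$. For $j\ne i$, the function $E_i\psi$ vanishes unless $20$ coordinates of $x_j$ take given values modulo $q_{t+1}$. Since $\beta$ is defined modulo $q_t$ and $E_j\beta=1$, we get $E_j(\beta E_i\psi)\le7^{-h}p_t^{-20}\le7^{-h}q_t^{-5}$. Also $E_j(\beta E_j\psi)=E_j\psi$. Hence all line averages of $\psi-\beta\sum_iE_i\psi$ are at most $3\cdot7^{-h}q_t^{-5}$ in absolute value. Using $\|(I-\Delta)f\|_\infty\le15\max_j\|E_jf\|_\infty$ and Lemma~\ref{lem:move}, we obtain
\[
|S_y\psi|\le\big(4\cdot7^{-h}+17\cdot15\cdot3/q_t\big)\beta\le\beta/8.
\]
This proves~\eqref{eq:S}. By~\eqref{eq:coset}, $\bar\psi$ is an average of functions $\psi_{y'}$, so also $|S_y\bar\psi|\le\beta/8$.

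Now set
\[
D_t(x,y)=\one_{B_t}(y)\,\big[(I-S_y)(\psi_y-\bar\psi)\big](x),\qquad H=\bar H+\sum_{t=1}^{T-1}D_t.
\]
The sums of $D_t$ along the indices of $x$ vanish, because $S_y$ preserves line sums. A line along an index of $y$ is a union of cosets of $q_tG$. On each coset $\one_{B_t}(y)$ and $S_y$ are constant, and $\psi_y-\bar\psi$ averages to zero by~\eqref{eq:coset}. So these line sums vanish too, and $H$ is balanced.

The terms $\psi_y-\bar\psi$ replace $\bar H$ on $B_{t+1}\times B_t$ by $(w_{t+1}/\mu_{t+1})\one_{Z_{t+1}}$. On $Z_1=B_0\times B_1$ we already have $\bar H=w_1/\mu_1$. The terms containing $S_y$ are supported on $Z_t$ and are at most $1/(4\mu_t)$ in absolute value. Thus $H$ vanishes on the light cells, and
\begin{equation}\label{eq:H}
\frac1{4\mu_t}\le H\le\frac5{4\mu_t}\ \text{ on }Z_t\quad(t\ge1),\qquad c_0\le H\le2\ \text{ on }Z_0,
\end{equation}
where $c_0=\mu_2/(2\mu_1)\le1-w_1$. In particular, $H\ge c_0$ on $Z$.

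\subsubsection{Correcting line sums on the heavy cells}
Put $\Lambda_T=\prod_{t=1}^T300q_t^4$. We claim that
\begin{equation}\label{eq:determine}
\|F\|_\infty\le\Lambda_T\max_Z|F|\qquad\text{for all }F\in V\text{ on }G^8.
\end{equation}
Suppose that $|F|\le1$ on $Z$. Let $M_t$ be the larger of $1$ and the maximum of $|F|$ over the cells whose two points have level at most $t$, so that $M_0=1$. Let $y\in B_t$ with $t\ge1$, and choose $y'\in G^4$ uniformly at random. Each of the $15$ points obtained from $y$ by replacing a nonempty set of its indices with those of $y'$ has a uniformly distributed sum $u$. Since $15\sum_s\mu_s<1$, we can fix $y'$ so that all $15$ have level $0$.

Let $f(x)$ be the alternating sum of $F(x,\cdot)$ over $y$ and these $15$ points. The summands of $F$ that omit an index of $y$ cancel, so $f\in V$ on $G^4$. On $U(y)$ we have $|f|\le16M_{t-1}$. Lemma~\ref{lem:move} then gives $|f|\le272q_t^4M_{t-1}$ everywhere. Hence $|F(x,y)|\le300q_t^4M_{t-1}$ whenever $x$ has level less than $t$. No point on the side of $x$ has level $t$, so $M_t\le300q_t^4M_{t-1}$. This proves~\eqref{eq:determine}.

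For any array $D$, it follows that $F|_Z\mapsto\sum DF$ is a well-defined functional on $V|_Z$, of norm at most $\Lambda_T\|D\|_1$ for the maximum norm. By the Hahn--Banach theorem, there is an array $D^*$ supported on $Z$ such that
\begin{equation}\label{eq:absorb}
D-D^*\text{ has zero line sums},\qquad\|D^*\|_\infty\le\Lambda_Tq_T^{8h}\|D\|_\infty.
\end{equation}

\subsubsection{Filling in the light cells}
The constant in~\eqref{eq:absorb} is too large to treat all light cells at once, so we use induction on $T$. Put
\[
\pi_T=\prod_{t=1}^{T-1}(1-p_t^{-h})^{-1}\le2,\qquad\varepsilon_T=2\Lambda_Tq_T^{8h}\tau_{T-1}.
\]
We have $\log(\Lambda_Tq_T^{8h})=\mathcal{O}((5/4)^T)$ with a constant independent of $m$. So we may assume that $\sum_{t\ge2}\varepsilon_t\le c_0/4$. We construct arrays $L_T$ with zero line sums such that
\begin{equation}\label{eq:L}
e^\Phi\le L_T\le\pi_Te^\Phi\ \text{ on light cells},\qquad|L_T|\le\pi_T\sum_{t=2}^T\varepsilon_t\ \text{ on heavy cells}.
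\end{equation}
For $T=2$, let $D$ equal $e^\Phi$ on the light cells and $0$ elsewhere. Then $L_2=D-D^*$ works, by~\eqref{eq:Philight} and~\eqref{eq:absorb}.

To pass from $T$ to $T+1$, regard $L_T$ as a function on the larger group by reducing modulo $q_T$. On the side of $B_{T+1}$, define
\[
\omega(x)=\begin{cases}0,&x\in B_{T+1},\\(1-p_T^{-h})^{-1},&x\notin B_{T+1}\text{ and }u(x)\in J\pmod{q_T},\\1,&\text{otherwise.}\end{cases}
\]
This function averages to $1$ as any one index runs over a coset of $q_TG$. Hence $\omega L_T$ has zero line sums.

A cell with no point in $B_T\cup B_{T+1}$ keeps its value of $\Phi$ and its status as heavy or light. On the light cells that do have such a point, put $D=e^\Phi-\omega L_T$, using the new $\Phi$, and put $D=0$ elsewhere. On these cells $e^\Phi\le\tau_T$ by~\eqref{eq:Philight}. Moreover, either $\omega=0$, or the cell has a point in $B_T$ and was already light, in which case $0\le\omega L_T\le2\tau_T$. So $\|D\|_\infty\le2\tau_T$, and~\eqref{eq:absorb} for $T+1$ gives $\|D^*\|_\infty\le\varepsilon_{T+1}$. Every heavy cell either has $\omega=0$ or was already heavy. Therefore $L_{T+1}=\omega L_T+D-D^*$ satisfies~\eqref{eq:L}.

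\subsubsection{Conclusion}
The array $Q=H+L_T$ is balanced. On light cells, $1\le Qe^{-\Phi}\le2$. On heavy cells $|L_T|\le c_0/2$, so $H/2\le Q\le3H/2$. By~\eqref{eq:Phiheavy} and~\eqref{eq:H}, there is a constant $C_1$, independent of $T$, with $C_1^{-1}\le Qe^{-\Phi}\le C_1$. Put $A=C_1Qe^{-\Phi}$ and $\kappa=C_1^2$. Since $\Phi\in V$, the scaled version of $A$ is $P=Q/N$. We take $\mathcal{N}=\{q_T^h:T\ge2\}$.

On $Z_T$ we have $P\ge1/(8N\mu_T)=7^{-h}/8$. For each $y\in B_T$, choose a line on which the point $y$ is fixed. It meets $Z_T$, because the band $U(y)$ meets every line of $G^4$. These $|B_T|\ge N$ lines are disjoint, which proves (a).

On a light cell with a point in $B_T$ we have $P\le2\tau_T/N\le e^{-m_T/50}$. Since $\log N=\mathcal{O}((5/4)^T)$ and $(5/4)^{5/4}<4/3$, this proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:fail}}
Take one of the lines in Theorem~\ref{thm:example}(a), and condition on all its signs except the one at a cell with $P\ge c$. For at least one value of the remaining sign, the sum over the line satisfies $|\sum_zP(z)\xi_z|\ge c$. The lines are disjoint, so with probability at least $1-2^{-N}$ this inequality holds on one of them. Fix such a line.

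Let $\varepsilon=\mathcal{E}(\widetilde X,X)$. We may assume that $\varepsilon\le1/d$, so that $\rho=\prod_i\widetilde X_i/X_i$ satisfies $|\rho-1|\le2d\varepsilon$. Both $P$ and $P(1+\sigma\xi)\rho$ sum to $1$ on the line. Hence
\[
c\sigma\le\sigma\Big|\sum_zP(z)\xi_z\Big|=\Big|\sum_zP(z)(1+\sigma\xi_z)(\rho(z)-1)\Big|\le3d\varepsilon,
\]
as required.\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
We use Le Cam's two-point method. Let $A$ be as in Theorem~\ref{thm:example}, choose $z^*$ with $P(z^*)\ge c$, and obtain $A'$ by doubling $A(z^*)$. Suppose that one tuple is within error $\varepsilon<c/(4d)$ both of scaling factors $X$ of $A$ and of scaling factors $X'$ of $A'$. Then $X_i'/X_i\ge(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. Summing $A'X_1'\cdots X_d'$ over a line through $z^*$ gives
\[
1\ge(1+c)(1-2d\varepsilon)>(1+c)(1-c/2)\ge1,
\]
which is impossible. So the events that $\widehat X$ has error less than $c/(4d)$ for $A$ and for $A'$ are disjoint.

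Consider the two random arrays with independent entries in $\{1,4\kappa\}$ and means $A$ and $A'$. Their laws differ only at $z^*$, and their total variation distance is $A(z^*)/(4\kappa-1)\le1/3$. The two success probabilities therefore sum to at most $4/3$, and one of them is at most $2/3$.\qed

\end{document}
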